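# How Deep Must GLAD Be? Depth–Sample Trade-offs in Unrolled Sparse Graph Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse precision matrix in dimension $d$ can be estimated from $m\ll d$ samples. GLAD (Shrivastava et al., 2020) learns such an estimator by unrolling an alternating minimization (AM) algorithm. We ask how its depth must grow with $d$ and $m$. Suppose the network does not inflate its diagonal and later threshold it away. Then beating the best diagonal estimate by a fixed margin in Frobenius error takes depth of order $d/m$, whatever penalties and thresholds are learned. For unrolled ADMM the order is $\sqrt{d/m}$. The lower bounds hold on every data set, untrained AM and ADMM attain them, and the proviso on the diagonal cannot be dropped. When the penalty is capped, as in the published GLAD, no depth makes the training loss small unless $m$ is proportional to $d$. The obstruction is the rank of the sample covariance, and thresholding that matrix once makes constant depth sufficient.

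## 1 Introduction

Gene expression studies and similar applications measure many more variables than samples. Sparse graphical models suit this regime because a number of samples logarithmic in the dimension can be enough to estimate them.

Shrivastava et al. (2020) proposed to learn the estimator. Their network, GLAD, alternates a spectral step with entry-wise soft thresholding, and two small neural networks choose the penalty and the thresholds. Its number of weights does not depend on $d$, so it can be trained on small graphs and run on large ones. Its authors expect adaptive penalties to speed up convergence. They also expect GLAD to be at least as good as its ADMM counterpart, ADMMu, because the networks might absorb the dual variable (their Appendix C.10).

However, each layer subtracts a matrix of rank at most $m$ from a $d\times d$ iterate, while the answer typically differs from every diagonal matrix in a constant fraction of all directions. We show that this limits the progress of a layer, whatever is learned:

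- GLAD needs depth of order $d/m$ and ADMMu needs depth of order $\sqrt{d/m}$, under a mild condition on the diagonal (Theorem 1).
- Constant parameters attain both orders for $\log d\lesssim m\le d$, with no incoherence or maximum-degree assumption (Theorem 2).
- A one-line change to either architecture makes the depth independent of $d$ and $m$ (Theorem 2).
- The published GLAD has penalty at most 1. At every depth, it needs $m\gtrsim d$ to make its training loss small (Theorem 3).

**Related works.** Unrolling goes back to Gregor & LeCun (2010). Its theory includes linear rates for sparse coding (Liu et al., 2019) and trade-offs between depth and generalization (X. Chen et al., 2020; Atchadé et al., 2023). For precision matrices, Tian et al. (2026) prove convergence guarantees for a learned linearized ADMM. Pouliquen et al. (2024) observe that GLAD's outputs need not be both sparse and positive definite. The ADMM lower bounds of Nishihara et al. (2015), Tang & Zhang (2015) and K. Chen et al. (2026) use constructed worst-case instances. Ours hold on every instance, including well-conditioned ones.

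The closest depth bound we know is that of Y. Chen et al. (2026). They count ranks to show that exactly representing a linear map by diagonal-plus-rank-$r$ layers can take about $d/r$ layers. Our bounds concern approximation, and they survive entry-wise thresholding, which destroys rank.

Several of our tools are borrowed. The comparison with a data-free run follows the hybrid argument of Bennett et al. (1997). The nonexpansiveness estimates are standard in operator splitting (Lions & Mercier, 1979; Passty, 1979). Thresholding the sample covariance is a known device (Bickel & Levina, 2008; Yang et al., 2014). Estimation without incoherence is also known for other methods (Cai et al., 2011; Loh & Wainwright, 2017), so the contribution of Theorem 2 is its layer count.

## 2 Sparse Graph Recovery Problem and Unrolled Architectures

Let $x_1,\dots,x_m$ be independent $\mathcal N(0,\Sigma^*)$ vectors in $\mathbb R^d$. Put $\widehat\Sigma=\frac1m\sum_j x_jx_j^\top$ and $\Theta^*=(\Sigma^*)^{-1}$. Both architectures are derived from the graphical lasso,

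$$\min_{\Theta\succ0}\ -\log\det\Theta+\operatorname{tr}(\widehat\Sigma\Theta)+\rho\|\operatorname{off}\Theta\|_1 .\tag{1}$$

Here $\operatorname{off}X=X-\operatorname{diag}X$, and $\|\cdot\|_1$ is the entry-wise $\ell_1$ norm. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. Define

$$\operatorname{err}(X)=\frac{\|X-\Theta^*\|}{\|\Theta^*\|},\qquad \omega=\frac{\|\operatorname{off}\Theta^*\|}{\|\Theta^*\|}.$$

The first quantity underlies the NMSE by which GLAD is evaluated. The second is the error of the best diagonal matrix, that is, of the empty graph.

Let $\phi_\lambda(x)=\frac12\big(x+\sqrt{x^2+4/\lambda}\big)$ act on the eigenvalues of a symmetric matrix. Let $\eta_R$ soft-threshold entry $(i,j)$ at level $R_{ij}$. A *run* of depth $K\ge1$ starts from $\Theta_0=W_0=Z_0=(\widehat\Sigma+tI)^{-1}$ and $U_0=0$, where $t>0$. It then computes

$$\Theta_k=\phi_{\lambda_k}\big(Z_{k-1}-U_{k-1}-\widehat\Sigma/\lambda_k\big),\qquad W_k=\Theta_k+U_{k-1},\qquad Z_k=\eta_{R_k}(W_k).\tag{2}$$

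Its outputs are $\Theta_K$ and $Z_K$.

**GLAD.** Here $U_k=0$. Constant parameters give the AM algorithm.

**ADMMu.** Here $U_k=W_k-Z_k$. Constant parameters give the usual ADMM (Boyd et al., 2011).

These are Algorithms 1 and 2 of Shrivastava et al., whose pseudocode leaves $Z_0$ and $U_0$ implicit. Their networks end in a sigmoid, so their penalties and thresholds lie in $(0,1)$.

We allow any $\lambda_k>0$ and any symmetric $R_k$ with nonnegative entries. In the lower bounds these may depend on the data, on all iterates, and even on $\Theta^*$. The bounds therefore cover networks of any size, trained in any way.

## 3 Depth of Data-Driven Algorithms for Graph Recovery

Our question is the following.

> If its penalties and thresholds were learned perfectly, how many layers would GLAD need in order to do better than the empty graph?

### 3.1 Challenges in Bounding the Depth

First, oracle lower bounds do not apply, since every layer sees all of $\widehat\Sigma$ and computes a full spectral function. Second, counting ranks fails, since either step of (2) can turn a low-rank difference into one of full rank. Third, Lipschitz bounds in $\widehat\Sigma/\lambda_k$ fail, since the network can make that matrix arbitrarily large.

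### 3.2 A Low-Rank Inequality for the Spectral Step

We use an inequality that depends on the rank and sign of the perturbation but not on its size. For symmetric $X,Y$ and any $S\succeq0$ of rank at most $m$,

$$\|\phi_\lambda(X-S)-\phi_\lambda(Y)\|^2\le\|X-Y\|^2+m\|\phi_\lambda(Y)\|_2^2 .\tag{3}$$

There is no cross term in (3). At unit scale, a GLAD layer therefore adds at most $m$ to the *squared* distance from the diagonal matrices. With a dual variable, the perturbations can add coherently, and the distance itself can grow by $\sqrt m$ per layer. The target lies at distance of order $\sqrt d$, which explains the two depths.

### 3.3 A Note on the Diagonal

A run can evade this argument by inflating its iterate and later thresholding the diagonal back down. To measure this, let

$$\tau=\max_i\sum_{k=1}^K(R_k)_{ii},\qquad B=\max\Big\{t^{-1},\ \max_k\lambda_k^{-1/2},\ \max_{k,i}|(W_k)_{ii}|\Big\}.$$

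We call $A=\min(\tau,B)$ the *excursion* of the run. It is zero if the diagonal is not penalized, as in (1). For arbitrary thresholds, it is bounded whenever the run works at a bounded scale; note that $\lambda^{-1/2}=\phi_\lambda(0)$.

## 4 Theoretical Analysis

We fix $L\ge1$ and use the sparsity and eigenvalue assumptions of Shrivastava et al., with bounded average degree.

**Assumption 1.** $\Theta^*$ has at most $Ld$ nonzero off-diagonal entries.

**Assumption 2.** The eigenvalues of $\Theta^*$ lie in $[1/L,L]$.

The first result is deterministic and needs neither assumption. It is proved in Appendix B.

**Theorem 1.** *Let $\widehat\Sigma\succeq0$ have rank at most $m$. Each output $X\in\{\Theta_K,Z_K\}$ of each run satisfies*

$$\|\operatorname{off}X\|\le v_K\big(\|X\|+2A\sqrt d\big),\qquad v_K=\begin{cases}\sqrt{(K+1)m/d}&\text{for GLAD},\\[2pt](K+1)\sqrt{m/d}&\text{for ADMMu}.\end{cases}$$

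*The same holds for the initialization $\Theta_0=W_0=Z_0=bI$ with $b\ge0$, reading $b$ for $1/t$.*

For the upper bounds, set $\rho=2c_0L\sqrt{(\log d)/m}$, where $c_0$ is the absolute constant in Appendix C. Let $\widetilde\Sigma$ be $\widehat\Sigma$ with its off-diagonal entries soft-thresholded at level $\rho/2$.

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $0<\varepsilon<1$. There are $C,T,t>0$, depending only on $L$ and $\varepsilon$, with the following property. Use the constant penalty $\lambda=K/T$ and the constant threshold $\rho/\lambda$, either on all entries or only off the diagonal. If $C\log d\le m\le d$, then $A\le1$, and with probability at least $1-2/d$ both outputs have error at most $\varepsilon$ in each of these cases:*

- *(a) GLAD with $K\ge Cd/m$;*
- *(b) ADMMu with $K\ge C\sqrt{d/m}$;*
- *(c) $K\ge C$, for GLAD with $\widetilde\Sigma$ in place of $\widehat\Sigma$ in (2), or for ADMMu started from $U_0=(\widetilde\Sigma-\widehat\Sigma)/\lambda$.*

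The proof is in Appendix C. Together, the two theorems answer our question.

**Corollary 1.** *Under Assumption 2, a run with an output of error at most $\varepsilon<\omega$ has*

$$K+1\ge c^2\,\frac dm\ \text{ for GLAD},\qquad K+1\ge c\sqrt{\frac dm}\ \text{ for ADMMu},\qquad c=\frac{\omega-\varepsilon}{2(1+AL)}.$$

*In the setting of Theorem 2, suppose that $\omega-\varepsilon$ is bounded below and the excursion is bounded above. Then, with probability at least $1-2/d$, the least depth achieving error $\varepsilon$ is*

$$K_{\rm GLAD}\asymp d/m,\qquad K_{\rm ADMMu}\asymp\sqrt{d/m}.$$

*Proof.* We have $\|\operatorname{off}X\|\ge(\omega-\varepsilon)\|\Theta^*\|$, $\|X\|\le2\|\Theta^*\|$ and $\sqrt d\le L\|\Theta^*\|$. Theorem 1 then gives $v_K\ge c$. The matching upper bounds are Theorem 2(a) and (b). ∎

The penalties in Theorem 2 exceed the range of a sigmoid. For GLAD this is unavoidable if the training loss is to be small. The next result, proved in Appendix B, has no condition on depth or excursion.

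**Theorem 3.** *Let $\widehat\Sigma\succeq0$ have rank at most $m$, and let $0\prec\Theta^*\preceq LI$. Every layer $k\ge1$ of every GLAD run satisfies*

$$\|\Theta_k-\Theta^*\|+\|\Theta_{k-1}-\Theta^*\|\ \ge\ \frac{\|\operatorname{off}\Theta^*\|}{1+\lambda_kL^2}-2L\sqrt m .$$

GLAD is trained on the loss $\sum_{k=1}^K\gamma^{K-k}\|\Theta_k-\Theta^*\|^2$, with $0<\gamma\le1$. Suppose that Assumption 2 holds, $K\ge2$ and $\lambda_K\le1$. Keeping the last two terms of the loss gives

$$\text{loss}\ \ge\ \frac{\gamma\,\omega^2}{8(1+L^2)^2}\,\|\Theta^*\|^2\qquad\text{whenever}\qquad m\le\frac{\omega^2d}{16L^4(1+L^2)^2}.$$

These results have four implications.

- **Learning saves at most a constant factor in depth.** At fixed accuracy and bounded excursion, untrained AM has the same order of depth as a GLAD that knows $\Theta^*$.
- **The dual variable cannot be absorbed.** In the same setting, untrained ADMM is quadratically shallower than every GLAD.
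- **A trained model does not transfer to large $d/m$.** Sigmoid thresholds give $A\le K$. At fixed depth the error is therefore at least $\omega-o(1)$ as $d/m\to\infty$. A fixed improvement on $\omega$ requires $K\gtrsim(d/m)^{1/3}$ for GLAD, with no further condition on the run.
- **The repair is cheap.** Removing the cap on $\lambda$ and thresholding $\widehat\Sigma$ once makes constant depth sufficient.

This is compatible with the linear convergence theorem of Shrivastava et al. Its contraction factor depends on a bound for $\|\widehat\Sigma\|_2$, and $\|\widehat\Sigma\|_2\ge\operatorname{tr}\widehat\Sigma/m\asymp d/m$.

## 5 Example: Perfect Matchings

Let $\Pi$ be the adjacency matrix of an unknown perfect matching, and let $\Theta^*=I+\frac12\Pi$. Then $\Sigma^*=\frac43I-\frac23\Pi$ and $\omega=1/\sqrt5$, and we may take $L=2$.

**Size of the bound.** Suppose $d=1000m$ and GLAD has 30 layers that leave the diagonal alone. Theorem 1 gives $\operatorname{err}\ge(\omega-v_K)/(1+v_K)>0.23$ for all weights. At the ratios $d/m\le5$ of the convergence experiments of Shrivastava et al., the bound is vacuous, so it does not contradict their findings.

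**ADMM as a solver.** Suppose $\rho$ is small and $\max_{ij}|\widehat\Sigma_{ij}-\Sigma^*_{ij}|\le\rho/2$. Soft-threshold the off-diagonal entries of $\widehat\Sigma$ at level $\rho$. The result is block diagonal, and its inverse satisfies the optimality conditions of (1) (cf. Fattahi & Sojoudi, 2019). So the minimizer is within $O(\rho)$ of $\Theta^*$ in spectral norm, and its condition number is close to 3.

Nevertheless, start ADMM for (1) at $Z_0=bI$ and $U_0=0$. By Theorem 1 it needs $\Omega(\sqrt{d/m})$ iterations to come within relative distance $1/4$ of its own limit, for every choice of $\lambda$.

**The excursion cannot be ignored.** Appendix D proves the following.

**Proposition 1.** *There is an absolute constant $C$ such that, if $C\log d\le m\le d/C$, a single GLAD layer returns $Z_1=\Theta^*$ with probability at least $0.9$. Its penalty depends only on $(d,m)$, and its thresholds are a fixed function of $\big((\Theta_1)_{ij},\widehat\Sigma_{ij}\big)$.*

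This layer makes $\Theta_1$ very large, so it also has a very large training loss.

## 6 Conclusion & Future Work

At bounded excursion and fixed accuracy, the optimal depth is of order $d/m$ for GLAD and $\sqrt{d/m}$ for ADMMu. It becomes constant after one thresholding of the input.

Our bounds concern Frobenius error, and they do not exclude ranking edges correctly from very small entries. The ADMM bound does not cover variants that rescale $U_k$ when $\lambda_k$ changes. We have not determined the sharp dependence on $\varepsilon$, $L$ and $A$, or whether the exponent $1/3$ for sigmoid thresholds is tight.

## References

- Y. Atchadé, X. Liu, Q. Zhu. A statistical perspective on algorithm unrolling models for inverse problems. arXiv:2311.06395, 2023.
- C. Bennett, E. Bernstein, G. Brassard, U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.*, 1997.
- P. Bickel, E. Levina. Covariance regularization by thresholding. *Ann. Statist.*, 2008.
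- S. Boyd, N. Parikh, E. Chu, B. Peleato, J. Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. *Found. Trends Mach. Learn.*, 2011.
- T. Cai, W. Liu, X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *JASA*, 2011.
- K. Chen, D. Sun, Y. Yuan, G. Zhang, X. Zhao. ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound. arXiv:2608.16610, 2026.
- X. Chen, Y. Zhang, C. Reisinger, L. Song. Understanding deep architectures with reasoning layer. *NeurIPS*, 2020.
- Y. Chen, A. Li, J. Kim, J. Lavaei. Structural correspondence and universal approximation in diagonal plus low-rank neural networks. arXiv:2605.05659, 2026.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- S. Fattahi, S. Sojoudi. Graphical lasso and thresholding: equivalence and closed-form solutions. *JMLR*, 2019.
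- K. Gregor, Y. LeCun. Learning fast approximations of sparse coding. *ICML*, 2010.
- P.-L. Lions, B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.*, 1979.
- J. Liu, X. Chen, Z. Wang, W. Yin. ALISTA: analytic weights are as good as learned weights in LISTA. *ICLR*, 2019.
- P.-L. Loh, M. Wainwright. Support recovery without incoherence: a case for nonconvex regularization. *Ann. Statist.*, 2017.
- R. Nishihara, L. Lessard, B. Recht, A. Packard, M. Jordan. A general analysis of the convergence of ADMM. *ICML*, 2015.
- G. Passty. Ergodic convergence to a zero of the sum of monotone operators in Hilbert space. *J. Math. Anal. Appl.*, 1979.
- C. Pouliquen, M. Massias, T. Vayer. Schur's positive-definite network: deep learning in the SPD cone with structure. arXiv:2406.09023, 2024.
- H. Shrivastava, X. Chen, B. Chen, G. Lan, S. Aluru, H. Liu, L. Song. GLAD: learning sparse graph recovery. *ICLR*, 2020. arXiv:1906.00271.
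- D. Tang, T. Zhang. On the duality gap convergence of ADMM methods. arXiv:1508.03702, 2015.
- W. Tian, H. Yang, Z. Lian, L. Zhang, Y. Peng. Machine learning-assisted high-dimensional matrix estimation. arXiv:2603.28346, 2026.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- E. Yang, A. Lozano, P. Ravikumar. Elementary estimators for graphical models. *NeurIPS*, 2014.

# Appendix

## A Derivation of the Low-Rank Inequality

The function $\phi=\phi_\lambda$ is positive, increasing and 1-Lipschitz. It satisfies

$$\phi^{-1}(y)=y-\frac1{\lambda y},\qquad \phi'=\frac{\lambda\phi^2}{1+\lambda\phi^2},\qquad x<\phi(x)\le|x|+\lambda^{-1/2}.$$

If symmetric matrices $X,Y$ have orthonormal eigenpairs $(x_i,u_i)$ and $(y_j,u_j')$, then

$$\langle f(X)-f(Y),\,g(X)-g(Y)\rangle=\sum_{i,j}\big(f(x_i)-f(y_j)\big)\big(g(x_i)-g(y_j)\big)\langle u_i,u'_j\rangle^2 .$$

Hence a $q$-Lipschitz scalar function is $q$-Lipschitz on symmetric matrices in the Frobenius norm. The same identity gives

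$$\|\phi(X)-\phi(Y)\|^2\le\langle\phi(X)-\phi(Y),\,X-Y\rangle.\tag{4}$$

Write $X_+$ for the positive semidefinite part of $X$, and $\mu_1(X)\ge\mu_2(X)\ge\cdots$ for its eigenvalues.

**Lemma 1.** *For symmetric $X,Y$ and $S\succeq0$ of rank at most $m$,*

$$\|(X-S)_+-Y_+\|^2\le\|X-Y\|^2+m\|Y_+\|_2^2 .$$

*Proof.* Write $X-S=P-Q$, where $P=(X-S)_+$, $Q\succeq0$ and $PQ=0$. Put $H=Y+Q-S$, so that $X-Y=P-H$. Then

$$\langle P,H\rangle=\langle P,Y\rangle-\langle P,S\rangle\le\langle P,Y_+\rangle.$$

Weyl's inequalities give $\mu_i(H)\ge\mu_{i+m}(Y+Q)\ge\mu_{i+m}(Y)$. Thus $\|H\|^2\ge\|Y_+\|^2-m\|Y_+\|_2^2$. Expanding $\|P-H\|^2$ and using both bounds gives $\|X-Y\|^2\ge\|P-Y_+\|^2-m\|Y_+\|_2^2$. ∎

**Lemma 2.** *Inequality (3) holds.*

*Proof.* Let $c=\lambda^{-1/2}$ and

$$\mathcal L(X)=\begin{pmatrix}X&cI\\cI&0\end{pmatrix}.$$

The matrix $\left(\begin{smallmatrix}x&c\\c&0\end{smallmatrix}\right)$ has one negative eigenvalue and the positive eigenvalue $\phi(x)$. Let $w(x)$ be a unit eigenvector for the latter. The positive eigenpairs of $\mathcal L(X)$ are then $(\phi(x_i),\,w(x_i)\otimes u_i)$.

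So $\mathcal L(X)_+$ has the same Frobenius and spectral norms as $\phi(X)$. Moreover,

$$\langle\mathcal L(X)_+,\mathcal L(Y)_+\rangle=\sum_{i,j}\phi(x_i)\phi(y_j)\langle w(x_i),w(y_j)\rangle^2\langle u_i,u'_j\rangle^2\le\langle\phi(X),\phi(Y)\rangle .$$

It follows that $\|\phi(X)-\phi(Y)\|\le\|\mathcal L(X)_+-\mathcal L(Y)_+\|$ for all symmetric $X,Y$. Use this with $X-S$ in place of $X$. Since $\mathcal L(X-S)=\mathcal L(X)-(S\oplus0)$ and $\|\mathcal L(X)-\mathcal L(Y)\|=\|X-Y\|$, Lemma 1 gives (3). ∎

The constant in (3) is sharp: take $X=Y=0$ and let $S$ be a large multiple of a rank-$m$ projector.

## B Lower Bound Analysis

Fix a run, freeze its penalties and thresholds at their realized values, and put $R_0=0$. For each $k\ge1$, the pair $(\Theta_k,W_k)$ is then a function of $(W_{k-1},\widehat\Sigma)$.

**Lemma 3.** *Let $D$ be diagonal, and let $(\bar\Theta,\bar W)$ be the value of this function at $(D,0)$. Then $\bar\Theta$ and $\bar W$ are diagonal. The quantity $e=\max(\|\Theta_k-\bar\Theta\|,\|W_k-\bar W\|)$ satisfies*

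$$e^2\le\|W_{k-1}-D\|^2+m\|\bar\Theta\|_2^2\ \text{ for GLAD},\qquad e\le\|W_{k-1}-D\|+\sqrt m\,\|\bar\Theta\|_2\ \text{ for ADMMu}.$$

*Proof.* Write $W=W_{k-1}$, $\eta=\eta_{R_{k-1}}$, $\phi=\phi_{\lambda_k}$ and $S=\widehat\Sigma/\lambda_k$. Both $\eta$ and $\phi$ preserve diagonal matrices.

For GLAD, $\Theta_k=W_k=\phi(\eta(W)-S)$. Since $\eta$ is 1-Lipschitz, (3) gives the claim.

For ADMMu, the entry-wise map $r=2\eta-\mathrm{id}$ and the spectral map $\chi(x)=\sqrt{x^2+4/\lambda_k}$ are both 1-Lipschitz. We have

$$\Theta_k=\phi(r(W)-S),\qquad W_k=\Theta_k+\tfrac12(W-r(W))=\tfrac12(W-S)+\tfrac12\chi(r(W)-S).$$

Replacing $W$ by $D$ therefore moves each of $\Theta_k,W_k$ by at most $\|W-D\|$. Then replacing $S$ by $0$ moves each by $\|\phi(r(D)-S)-\phi(r(D))\|$, which is at most $\sqrt m\|\bar\Theta\|_2$ by (3). ∎

### Proof of Theorem 1

Put $\beta_0=1/t$. The matrix $W_0-\beta_0I$ has rank at most $m$ and spectral norm at most $\beta_0$, so

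$$\|W_0-\beta_0I\|\le\sqrt m\,\beta_0.\tag{5}$$

This also holds for $W_0=bI$ with $\beta_0=b$. It suffices to prove the theorem once with $B$ and once with $\tau$ in place of $A$.

*(1) The bound with $B$.* Apply Lemma 3 with $D=\operatorname{diag}W_{k-1}$. Neither $\eta$ nor $r$ increases the absolute value of an entry, so $\|\bar\Theta\|_2\le2B$. Starting from (5), induction gives

$$\max\big(\|\operatorname{off}\Theta_k\|,\|\operatorname{off}W_k\|\big)\le2B\sqrt d\,v_k.$$

Finally, $\|\operatorname{off}Z_K\|\le\|\operatorname{off}W_K\|$.

*(2) The data-free run.* Let bars denote the run with the same frozen parameters, with $\widehat\Sigma$ replaced by $0$, and with $\bar W_0=\beta_0I$. All its iterates are diagonal. Define the increasing sequence $\beta_k=\phi_{\lambda_k}(\beta_{k-1})$.

Fix $i$. Suppose $w=(\bar W_{k-1})_{ii}\ge0$, and let $u=\min(w,(R_{k-1})_{ii})$. For GLAD, the $(i,i)$ entries of $\bar\Theta_k$ and $\bar W_k$ both equal $\phi(w-u)$. For ADMMu they equal $\phi(w-2u)$ and

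$$\phi(w-2u)+u=\tfrac12w+\tfrac12\chi(w-2u)\le\phi(w),$$

where we used $|w-2u|\le w$. In both architectures the two entries are positive and lie in $[\phi(w)-2u,\ \phi(w)]$. Since $\phi$ is increasing and 1-Lipschitz, induction gives

$$\beta_k-2\sum_{j<k}(R_j)_{ii}\le(\bar\Theta_k)_{ii}\le(\bar W_k)_{ii}\le\beta_k .$$

Thus $\|\bar\Theta_k\|_2\le\beta_K$ for all $k$. Also, every diagonal entry of $\bar\Theta_K$ and of $\bar Z_K$ is at least $\beta_K-2\tau$.

*(3) The bound with $\tau$.* Let $\bar X$ be the data-free output corresponding to $X$. Lemma 3 with $D=\bar W_{k-1}$, together with (5) and the Lipschitz property of $\eta$, gives

$$\|X-\bar X\|\le v_K\sqrt d\,\beta_K.$$

Put $X'=X+2\tau I$ and $Y=\bar X+2\tau I$. By step (2), $\|Y\|\ge\sqrt d\,\beta_K>0$, so $\|X'-Y\|\le v_K\|Y\|$. If $X'=0$ there is nothing to prove. Otherwise the sine of the angle between $X'$ and $Y$ is at most $v_K$. Since $Y$ is diagonal,

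$$\|\operatorname{off}X\|\le\operatorname{dist}(X',\mathbb RY)\le v_K\|X'\|\le v_K\big(\|X\|+2\tau\sqrt d\big).\qquad∎$$

### Proof of Theorem 3

Write $Z=Z_{k-1}$, $\lambda=\lambda_k$ and $S=\widehat\Sigma/\lambda$. The function $\psi=\min(\phi_\lambda,L)$ is $q$-Lipschitz, with $q=\lambda L^2/(1+\lambda L^2)$. Let $D$ be diagonal with $D_{ii}=\min(Z_{ii},L)$, so that $0\preceq D\preceq LI$. Because $\psi(D)$ is diagonal,

$$\|\operatorname{off}\Theta^*\|\le\|\Theta^*-\psi(Z-S)\|+\|\psi(Z-S)-\psi(D-S)\|+\|\psi(D-S)-\psi(D)\|.$$

*(1) First term.* The spectral map $\min(\cdot,L)$ is 1-Lipschitz, fixes $\Theta^*$, and sends $\Theta_k$ to $\psi(Z-S)$. So this term is at most $\|\Theta_k-\Theta^*\|$.

*(2) Second term.* We have $|Z_{ij}|\le|(\Theta_{k-1})_{ij}|$. Since $\Theta^*_{ii}\le L$, we also have $(Z_{ii}-L)_+\le|(\Theta_{k-1})_{ii}-\Theta^*_{ii}|$. Hence $\|Z-D\|\le\|\Theta_{k-1}-\operatorname{diag}\Theta^*\|$, and this term is at most

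$$q\|\Theta_{k-1}-\Theta^*\|+q\|\operatorname{off}\Theta^*\|.$$

*(3) Third term.* If $\lambda^{-1/2}\le L$, this term is at most $\|\phi(D-S)-\phi(D)\|\le2L\sqrt m$, by (3). Otherwise $\psi=L$ on $[0,\infty)$. As $D-S$ has at most $m$ negative eigenvalues, the term is then at most $L\sqrt m$.

Adding the three bounds and using $1-q=1/(1+\lambda L^2)$ proves the theorem. ∎

## C Upper Bound Analysis

We use two standard facts.

- **Singular values** (Davidson & Szarek, 2001). Let $\Gamma$ be an $n\times m$ standard Gaussian matrix with $n\ge m$, and let $u>0$. Each of the events $s_{\max}(\Gamma)>\sqrt n+\sqrt m+u$ and $s_{\min}(\Gamma)<\sqrt n-\sqrt m-u$ has probability at most $e^{-u^2/2}$.
- **Entries** (Bernstein's inequality and a union bound; Vershynin, 2018, §2.8). There is an absolute constant $c_0$ with the following property. If $m\ge c_0\log d$ and $\max_i\Sigma^*_{ii}\le L$, then $\max_{ij}|\widehat\Sigma_{ij}-\Sigma^*_{ij}|\le c_0L\sqrt{(\log d)/m}$ with probability at least $1-1/d$.

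### Proof of Theorem 2

Set

$$\delta=\frac{\varepsilon}{18L},\qquad t=\frac1\delta,\qquad T=L^2\log\frac L\delta>1,\qquad h=\frac1\lambda=\frac TK.$$

All constants below depend only on $L$ and $\varepsilon$. We show that the iterates follow a sparse approximation of the gradient flow of the population likelihood.

*(1) The good event.* The first fact, with $u=\sqrt d$, gives $\|\widehat\Sigma\|_2\le9Ld/m$ with probability at least $1-1/d$. Since $\widehat\Sigma$ has rank at most $m\le d$, with probability at least $1-2/d$ we have

$$\max_{ij}|\widehat\Sigma_{ij}-\Sigma^*_{ij}|\le\rho/2,\qquad\|\widehat\Sigma-\Sigma^*\|\le10Ld/\sqrt m.\tag{6}$$

On this event, each off-diagonal entry $\widetilde\Sigma_{ij}$ lies between $0$ and $\Sigma^*_{ij}$. Therefore

$$\max_{ij}|\widetilde\Sigma_{ij}-\Sigma^*_{ij}|\le\rho,\qquad\|\operatorname{off}(\widetilde\Sigma-\Sigma^*)\|\le L\sqrt d.\tag{7}$$

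*(2) Removing hubs.* Let $\Delta=2L^3T^2/\delta^2$. At most $Ld/\Delta$ vertices have degree greater than $\Delta$. Replace their rows and columns in $\Theta^*$ by those of the identity. Call the result $\Theta'$, and put $\Sigma'=(\Theta')^{-1}$.

The spectrum of $\Theta'$ lies in $[1/L,L]$, and its absolute row sums are at most $(\Delta+1)L$. Both $\Theta'-\Theta^*$ and $\Sigma'-\Sigma^*$ have rank at most $2Ld/\Delta$ and spectral norm at most $L$. Hence

$$\max\big(\|\Theta'-\Theta^*\|,\|\Sigma'-\Sigma^*\|\big)\le\delta\sqrt d/T.\tag{8}$$

*(3) A sparse comparison path.* For $\theta\in[1/L,L]$, let $g(s,\theta)$ solve $\partial_sg=1/g-1/\theta$ with $g(0,\theta)=\delta$. Then $\delta\le g\le\theta$ and $\partial_s(\theta-g)\le-(\theta-g)/L^2$. It follows that $|g(T,\theta)-\theta|\le\delta$.

Approximate the continuous function $\partial_sg$ uniformly on $[0,T]\times[1/L,L]$ by a polynomial, and integrate in $s$. This gives a polynomial $p$, depending only on $L$ and $\varepsilon$, such that on this rectangle

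$$p(0,\theta)=\delta,\qquad|p-g|\le\delta/2,\qquad|\partial_sp-1/p+1/\theta|\le\delta/(2T).$$

Put $G_k=p(kh,\Theta')\succ0$. The maximum absolute row sum is submultiplicative, so $\|G_k\|_1\le C_1d$ for a constant $C_1$. Moreover,

$$\|Z_0-G_0\|\le\delta\sqrt d,\qquad\|G_K-\Theta^*\|\le3\delta\sqrt d.\tag{9}$$

In every case of the theorem $K\ge C$. For large $C$, Taylor's theorem therefore gives

$$\|G_k-G_{k-1}-h(G_k^{-1}-\Sigma')\|_2\le\delta/K.\tag{10}$$

Increase $C$ so that $\rho T\le\delta$ and $4C_1\rho T\le\delta^2$. In particular, $A\le\tau\le\rho T\le1$.

*(4) One layer.* Let $M\in\{\widehat\Sigma,\widetilde\Sigma\}$ be the matrix used in (2), and let $N=\operatorname{off}(M-\Sigma^*)$. Then $M-N=\Sigma^*+\operatorname{diag}(M-\Sigma^*)$. By (6)–(8), (10) and the formula for $\phi^{-1}$,

$$G_k=\phi\big(G_{k-1}+F_k-h(M-N)\big)\qquad\text{with}\qquad\|F_k\|\le3\delta\sqrt d/K .$$

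Define

$$E_k=Z_k-G_k,\qquad Q_k=U_k+hN,\qquad V_k=W_k-Z_k+hN,\qquad J_k=\Theta_k-G_k.$$

The arguments of $\phi$ that produce $\Theta_k$ and $G_k$ differ by $E_{k-1}-F_k-Q_{k-1}$. So (4) gives

$$\|J_k\|^2\le\langle J_k,\,E_{k-1}-F_k-Q_{k-1}\rangle.\tag{11}$$

Consequently,

$$\|J_k+Q_{k-1}\|^2\le2\langle J_k,E_{k-1}-F_k\rangle-\|J_k\|^2+\|Q_{k-1}\|^2\le\|E_{k-1}-F_k\|^2+\|Q_{k-1}\|^2 .$$

Next, $J_k+Q_{k-1}=E_k+V_k$. The off-diagonal threshold is $h\rho\ge h|N_{ij}|$, and $N_{ii}=0$. So every entry satisfies $(Z_k)_{ij}(V_k)_{ij}\ge0$ and $|(V_k)_{ij}|\le2h\rho$. This gives

$$2\langle E_k,V_k\rangle\ge-4h\rho\|G_k\|_1\ge-\delta^2d/K.$$

Combining the last two displays,

$$\|E_k\|^2+\|V_k\|^2\le\|E_{k-1}-F_k\|^2+\|Q_{k-1}\|^2+\delta^2d/K.\tag{12}$$

*(5) Summing over layers.* If nonnegative numbers satisfy $y_k^2\le(y_{k-1}+a)^2+b$, then induction gives $y_k\le ka+\sqrt{y_0^2+kb}$.

In GLAD, $Q_k=hN$ for every $k$, so the noise enters (12) at every layer. Taking $y_k=\|E_k\|$ and using (9),

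$$\|E_k\|\le5\delta\sqrt d+T\|N\|/\sqrt K.\tag{13}$$

In ADMMu, $Q_k=V_k$ for $k\ge1$, so the noise enters only once. Taking $y_k^2=\|E_k\|^2+\|Q_k\|^2$,

$$\big(\|E_k\|^2+\|Q_k\|^2\big)^{1/2}\le5\delta\sqrt d+\|Q_0\|.\tag{14}$$

We bound the last terms of (13) and (14) in each case.

- In case (a), (6) gives $T\|N\|/\sqrt K\le10LTd/\sqrt{Km}$.
- In case (b), $Q_0=hN$, so $\|Q_0\|\le10LTd/(K\sqrt m)$.
- In case (c), GLAD has $N=\operatorname{off}(\widetilde\Sigma-\Sigma^*)$ and ADMMu has $Q_0=h\operatorname{off}(\widetilde\Sigma-\Sigma^*)$. By (7), both terms are at most $LT\sqrt{d/K}$.

For large $C$, each of these is at most $\delta\sqrt d$. Thus $\|E_k\|$ and $\|Q_k\|$ are at most $6\delta\sqrt d$ for all $k$, and (11) gives $\|J_K\|\le15\delta\sqrt d$. By (9), both outputs lie within $18\delta\sqrt d\le\varepsilon\|\Theta^*\|$ of $\Theta^*$. ∎

## D Proof of Proposition 1

Take $t=1$. Let $\mathbf X$ be the $d\times m$ data matrix, and let $P=\mathbf X(\mathbf X^\top\mathbf X)^{-1}\mathbf X^\top$. Diagonalizing $\Sigma^*$ shows that

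$$\mathbf X^\top\mathbf X=2\Gamma_1^\top\Gamma_1+\tfrac23\Gamma_2^\top\Gamma_2,$$

where $\Gamma_1,\Gamma_2$ are standard Gaussian matrices of size $(d/2)\times m$. For large $C$, the two facts of Appendix C give, with probability at least $0.95$,

$$\big\|\tfrac{4d}3(\mathbf X^\top\mathbf X)^{-1}-I\big\|_2\le0.1,\qquad\max_{ij}|\widehat\Sigma_{ij}-\Sigma^*_{ij}|\le0.1 .$$

On this event,

$$\big|\tfrac{4d}{3m}P_{ij}-\widehat\Sigma_{ij}\big|\le0.1\big(\widehat\Sigma_{ii}\widehat\Sigma_{jj}\big)^{1/2}<0.15.$$

Hence $P_{ii}<1$ for all $i$, and $P_{ij}<0$ on matched pairs.

On an eigenvector of $\widehat\Sigma$ with eigenvalue $\sigma$, the matrix $\sqrt\lambda\,\Theta_1$ has eigenvalue $\phi_1\big(\sqrt\lambda/(\sigma+1)-\sigma/\sqrt\lambda\big)$. Therefore $\sqrt\lambda\,\Theta_1\to I-P$ as $\lambda\to0$. On the event above, the diagonal and matched entries of $\Theta_1$ thus tend to $+\infty$.

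Choose a deterministic $\lambda$ so small that, with probability at least $0.9$, the event holds and all these entries exceed 1. By permutation symmetry, this choice does not depend on the matching.

Let $z(x)=1$ for $x>1$, $z(x)=\frac12$ for $x<-\frac13$, and $z(x)=0$ otherwise. The thresholds $(R_1)_{ij}=\big(|(\Theta_1)_{ij}|-z(\widehat\Sigma_{ij})\big)_+$ then give $Z_1=\Theta^*$. ∎
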